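\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\mc}{\mathcal}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\rank}{rank}

\title{\bf When Nonlinearity Improves the Accuracy--Robustness Trade-off:\\
A Sharp Threshold for Uncorrelated Sensor Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine when the trade-off between accuracy and robustness of linear filters is a limit for all estimators. We consider a stable linear Gaussian system in steady state, whose nominal sensor noise is white Gaussian with covariance $R$. The perturbed noise has zero mean, is independent of the state, is uncorrelated in time, and has covariance between $R$ and $R+\gamma I$. It need not be Gaussian or independent in time. The best linear trade-off between nominal error and sensitivity is traced by the Kalman filters designed for $R+\theta I$, $\theta>0$. We prove that such a filter is optimal among all measurable estimators if and only if $\gamma\le\gamma^*(\theta)$, where $\gamma^*$ is computed explicitly from two Lyapunov equations. For $R=rI$, the whole linear curve is optimal if and only if $\gamma\le 2r/d$, where $d$ is the number of state directions correlated with the measurements. Above the threshold a nonlinear estimator is both more accurate and more robust, but as $\gamma\downarrow\gamma^*$ the best possible improvement is only $\exp(-\Theta(1/(\gamma-\gamma^*)))$. For finite-horizon linear quadratic control with $R=rI$ we obtain the same threshold formula, with $d$ replaced by the rank of the controller's input-output matrix over the horizon.
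\end{abstract}

\section{Introduction}
A controller that relies on a learned perception map is designed for the error statistics observed during training. In operation, the errors may be larger, and their distribution may have a different shape. Al Makdah, Katewa, and Pasqualetti \cite{AKP} showed that a Pareto optimal linear filter can be made less sensitive to a change of the noise covariance only by increasing its nominal error, and they computed the resulting trade-off curve. They also observed that perception errors need not be Gaussian, and found numerically that their filters still exhibit a trade-off under such errors.

A linear filter, however, cannot adapt its gain or discard suspicious data, whereas a learned estimator can. We therefore ask whether the curve of \cite{AKP} is a limitation of linear filters or of the estimation problem itself. The mean squared error of a linear filter is the same for all white noises with a given covariance, and we ask a nonlinear competitor for a guarantee over the same class. The answer turns out to depend on the size of the perturbation. Up to an explicit threshold, no estimator improves on the linear filter by any amount, even with access to the infinite past. Beyond it, a static nonlinearity suffices to improve both accuracy and robustness.

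\smallskip\noindent\textbf{Related work.}
Quantitative trade-offs for additive adversaries are derived in \cite{ZLHM,LZHM}. In the experiments of \cite{ZLHM}, a neural network does not improve on the linear curve for that perturbation model. In distributionally robust estimation and control, linear policies are known to be optimal among all policies for large families of uncertainty sets \cite{SNKM,KHMH,TIKK}. The sets in \cite{TIKK}, like ours, contain noises that are uncorrelated but dependent. These results concern the worst-case cost alone, which here corresponds to the single design $\theta=\gamma$. Their proofs exhibit a Gaussian worst case. This does not suffice once the nominal cost also carries positive weight, because a mixture of two different Gaussian laws is not Gaussian.

Balancing a nominal risk against a worst-case risk through a least favorable mixture is due to Hodges and Lehmann \cite{HL}. With unrestricted perturbations it leads to nonlinear rules; see \cite{EM,Bickel}, and \cite{Ruck} for filtering. In scalar location estimation, a sufficiently tight variance bound is known to make the Gaussian law least favorable \cite{SV}, and this is the closest precedent for our threshold. The link between linear conditional means and Gaussian noise is classical \cite{AVR}. A sharp boundary for linear optimality in a different problem, Witsenhausen's counterexample, is given in \cite{LL}. To our knowledge, no earlier work determines which part of the curve of \cite{AKP} is optimal among all estimators. We borrow two standard tools: Gaussian integration by parts and the solution of Stein's equation \cite{Stein,Barbour}, and the oscillating perturbations used in lower bounds for deconvolution \cite{Fan}.

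\smallskip\noindent\textbf{Paper contributions.}
We make three contributions, all for Gaussian states and uncorrelated, possibly dependent, sensor noise. First, we give a necessary and sufficient condition for each filter of \cite{AKP} to be optimal among all estimators. The key observation is that a least favorable noise needs to differ from the nominal one in at most $n$ directions, where $n$ is the state dimension, however long the measurement record is. Second, we bound the benefit of nonlinearity from both sides. It vanishes to infinite order at the threshold, while for large $\gamma$ it reduces the sensitivity by a factor of order $\gamma$. Third, for finite-horizon control we give a sufficient and a necessary condition for linear optimality. They coincide when $R=rI$, or when the controller's input-output matrix has full column rank.

\smallskip\noindent\textbf{Paper's organization.}
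Section~\ref{sec:setup} formulates the problem. Section~\ref{sec:est} treats estimation, Section~\ref{sec:ctrl} treats control, and Section~\ref{sec:concl} lists open questions.

\smallskip\noindent\textbf{Notation.}
We write $|\cdot|$ for the Euclidean or $\ell^2$ norm, $\|\cdot\|_\infty$ for the supremum norm, and $M^\dagger$ for the pseudoinverse of $M$. Matrix inequalities are in the semidefinite order. The standard Gaussian density on $\real^d$ is $\phi$. The extreme eigenvalues of $R$ are $r_{\min}$ and $r_{\max}$.

\section{Problem setup and preliminary notions}\label{sec:setup}
Let $x(t)\in\real^n$ and $y(t)\in\real^m$ obey
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+w(t),\qquad y(t)=Cx(t)+v(t),\qquad t\in\mathbb Z,
\end{equation}
where $A$ is stable and the $w(t)\sim\mc N(0,Q)$ are independent. The state is stationary with covariance $\Sigma$, and the measurement noise is independent of the state process. We assume $C\Sigma\neq0$, since otherwise the measurements carry no information.

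We estimate $z=x(0)$ from the stacked record $y=(y(0),y(-1),\dots)=s+v$, where $s$ stacks the vectors $Cx(t)$ and $v$ stacks the noise. The covariance $\Sigma_s$ of $s$ is a bounded operator on $\ell^2$. For $R>0$, let
\[
\bR=\operatorname{diag}(R,R,\dots),\qquad \bR_\theta=\bR+\theta I .
\]
The nominal law of $v$ is $\mu_0=\mc N(0,\bR)$. For $\gamma>0$, let $\mc V_\gamma$ be the set of laws under which the $v(t)$ have zero mean, are mutually uncorrelated, and have a common covariance $R+\Delta R$ with $0\le\Delta R\le\gamma I$.

An \emph{estimator} is any Borel function $f$ of $y$. Its error when $v\sim\mu$ is $\mc E_\mu(f)=\E_\mu|z-f(y)|^2$. Its nominal error, worst-case error, and sensitivity are
\begin{equation}\label{eq:metrics}
\mc P(f)=\mc E_{\mu_0}(f),\qquad
\mc W_\gamma(f)=\sup_{\mu\in\mc V_\gamma}\mc E_\mu(f),\qquad
\mc S_\gamma(f)=\frac{\mc W_\gamma(f)-\mc P(f)}{\gamma}.
\end{equation}
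We only consider estimators with $\mc P(f)<\infty$, and we study
\begin{equation}\label{eq:prob}
\mc S_\gamma^*(\delta)=\inf\{\mc S_\gamma(f):\ \mc P(f)\le\delta\}.
\end{equation}

For a linear estimator $f(y)=Hy$ we have $\mc S_\gamma(f)=\Tr(HH^\T)$ for every $\gamma$. This is the sensitivity $\Tr[\dd\mc P/\dd R]$ of \cite{AKP}. Hence \eqref{eq:prob} reduces to the problem of \cite{AKP} on the class of stable filters
\begin{equation}\label{eq:filter}
\hat x(t+1)=A_K\hat x(t)+Ky(t+1),\qquad A_K=A-KCA .
\end{equation}
Apart from the two endpoints of the curve, the optimal gains in that class are the steady-state Kalman gains $K_\theta$ for the covariances $R+\theta I$, $\theta>0$; this is \cite[Theorem III.3]{AKP} with multiplier $1/\theta$.

Fix $\theta>0$ and $K=K_\theta$. Then $\hat x(0)=Hy$, with $H=[K\ \ A_KK\ \ A_K^2K\ \cdots]$. The matrices $S=HH^\T$ and $\tilde S=H\bR^{-1}H^\T$ solve
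\begin{equation}\label{eq:lyap}
S=A_KSA_K^\T+KK^\T,\qquad \tilde S=A_K\tilde SA_K^\T+KR^{-1}K^\T .
\end{equation}
We denote the nominal error of this filter by $\delta_\theta$ and its sensitivity by $\sigma_\theta=\Tr(S)$. When $v$ has covariance $\bR_\theta$, the Kalman error $z-Hy$ is uncorrelated with $y$. Equivalently,
\begin{equation}\label{eq:orth}
\E[(z-Hs)s^\T]=H\bR_\theta .
\end{equation}
Thus $H(\Sigma_s+\bR_\theta)=\E[zs^\T]$, and the rank of $H$ is, for every $\theta$,
\begin{equation}\label{eq:d}
d=\rank[\Sigma C^\T\ \ A\Sigma C^\T\ \cdots\ A^{n-1}\Sigma C^\T]\in\{1,\dots,n\}.
\end{equation}
The rows of $H$ and $H\bR^{-1}$ decay exponentially, so the series defining $Hy$ and $H\bR^{-1}y$ converge almost surely and in mean square under every law used below.

\begin{remark}\textbf{(Role of dependent noise)}\label{rem:dep}
It matters that the laws in $\mc V_\gamma$ are white only in the wide sense. If the noise were known to be i.i.d., an estimator could recover $\Delta R$ exactly from the infinite past and run the matching Kalman filter. It would then minimize the nominal and the worst-case error at once. The set $\mc V_\gamma$ also accounts for sudden changes that the distant past does not reveal.
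\end{remark}

\section{Accuracy vs robustness trade-off in nonlinear estimation algorithms}\label{sec:est}
We first describe the noise laws that will limit all estimators.

\begin{lemma}\textbf{(Noise with dominated covariance)}\label{lem:dom}
If $\nu$ has zero mean and covariance $\Gamma\le\bR_\gamma$, then $\mc E_\nu(f)\le\mc W_\gamma(f)$ for every estimator $f$.
\end{lemma}
\begin{proof}
For $\lambda\in(0,1)$, the law $(1-\lambda)\nu+\lambda\,\mc N(0,\Gamma+(\bR_\gamma-\Gamma)/\lambda)$ has zero mean and covariance $\bR_\gamma$, so it belongs to $\mc V_\gamma$. Hence $\mc W_\gamma(f)\ge(1-\lambda)\mc E_\nu(f)$. Let $\lambda\to0$.
\end{proof}

Let the $d$ columns of $U$ be an orthonormal basis of the range of $H^\T$, and define
\begin{equation}\label{eq:kappa}
\Lambda=U^\T\bR^{-1}U,\qquad
\kappa=\det(I+\theta\Lambda)^{1/2}>1,\qquad
\beta=\sqrt\theta\,(I+\theta\Lambda)^{-1/2}U^\T\bR^{-1}v .
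\end{equation}
The filter $H$ is designed for $\mc N(0,\bR_\theta)$, a law that is singular with respect to $\mu_0$. The next lemma shows that it is also optimal for a law much closer to $\mu_0$.

\begin{lemma}\textbf{(Low-rank inflation of the noise)}\label{lem:spike}
Let $\mu_\theta=\mc N(0,\bR+\theta UU^\T)$. Then
\begin{equation}\label{eq:density}
\frac{\dd\mu_0}{\dd\mu_\theta}=\kappa\, e^{-|\beta|^2/2},
\qquad \kappa^2=\det(I_n+\theta S^\dagger\tilde S).
\end{equation}
Under $\mu_\theta$, the error $z-Hy$ is independent of $y$, and $\min_f\mc E_{\mu_\theta}(f)=\delta_\theta+\theta\sigma_\theta$.
\end{lemma}
\begin{proof}
The law $\mu_\theta$ is obtained from $\mu_0$ by the independent random shift $\sqrt\theta\,Uu$, with $u\sim\mc N(0,I_d)$. By the Cameron--Martin formula,
\[
\frac{\dd\mu_\theta}{\dd\mu_0}
=\int \exp\Big(\sqrt\theta\,u^\T U^\T\bR^{-1}v-\tfrac\theta2u^\T\Lambda u\Big)\phi(u)\,\dd u
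=\kappa^{-1}e^{|\beta|^2/2}.
\]
Write $H=GU^\T$, where $G$ has full column rank. Then $S=GG^\T$, $\tilde S=G\Lambda G^\T$, and $G^\T S^\dagger G=I_d$, so $\det(I_n+\theta S^\dagger\tilde S)=\det(I_d+\theta\Lambda)$.

Since $HUU^\T=H$, we have $H(\bR+\theta UU^\T)=H\bR_\theta$. By \eqref{eq:orth}, $z-Hy$ is uncorrelated with $y$ under $\mu_\theta$, hence independent of it. Thus $Hy$ is the conditional mean of $z$, and its error is $\delta_\theta+\theta\Tr(HH^\T)$.
\end{proof}

We can now state the main result.

\begin{theorem}\textbf{(Threshold for the optimality of linear filters)}\label{thm:main}
For the system of Section~\ref{sec:setup} and $\theta>0$, let $S$ and $\tilde S$ solve \eqref{eq:lyap}, and let
\begin{equation}\label{eq:threshold}
\gamma^*(\theta)=\frac{\theta}{1-\det(I_n+\theta S^\dagger\tilde S)^{-1/2}} .
\end{equation}
\begin{enumerate}
\item If $\gamma\le\gamma^*(\theta)$, then every estimator satisfies $\mc P(f)+\theta\mc S_\gamma(f)\ge\delta_\theta+\theta\sigma_\theta$. In particular, $\mc S^*_\gamma(\delta_\theta)=\sigma_\theta$.
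\item If $\gamma>\gamma^*(\theta)$, then some estimator satisfies $\mc P(f)<\delta_\theta$ and $\mc S_\gamma(f)<\sigma_\theta$. It can be taken to be a multiple of $Hy$ plus a bounded function of $(Hy,H\bR^{-1}y)$.
\end{enumerate}
\end{theorem}

The estimator in (ii) also has a smaller worst-case error than the linear filter. It consists of two copies of \eqref{eq:filter}, driven by $y(t)$ and $R^{-1}y(t)$, followed by a static map. One copy suffices when $R=rI$.

The proof of (ii) needs two technical results. Adding a small correction $g(y)$ to $Hy$ changes the conditional error given $v$, to first order, by
\[
\psi_g(v)=2\,\E[(Hy-z)^\T g(y)\mid v].
\]
This function does not depend on the law of $v$. We want it to be very negative where the density \eqref{eq:density} peaks, and at most $1$ everywhere. Define
\[
F=(U^\T\bR_\theta U)^{-1/2}U^\T,\qquad D=\bR_\theta F^\T,\qquad a=Fv,\qquad v^\perp=v-Da .
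\]
Then $FD=I_d$ and $Fv^\perp=0$. Under $\mu_\theta$ we have $\E[va^\T]=D$, so $a\sim\mc N(0,I_d)$ is independent of $v^\perp$. For a bounded function $h$ of $v$, let
\[
\bar h(v)=\int h(v^\perp+Du)\,\phi(u)\,\dd u .
\]
Finally, let $\mc Z$ be the finite-dimensional space spanned by the columns of $H^\T$ and $\bR^{-1}H^\T$. In the next two lemmas, $c$ denotes constants that depend only on the system and $\theta$.

\begin{lemma}\textbf{(Corrections with a prescribed effect)}\label{lem:stein}
Let $h(v)=\int e^{i\zeta^\T v}\,\mathfrak m(\dd\zeta)$ be real-valued, where $\mathfrak m$ is a complex measure on $\{\zeta\in\mc Z:|\zeta|\le\omega\}$ with total variation $\|\mathfrak m\|$, and $\omega\ge1$. Then there is a function $g$ of $(Hy,H\bR^{-1}y)$ with
\[
\psi_g=\bar h-h,\qquad \|g\|_\infty\le\|\mathfrak m\|\,e^{c\omega^2}.
\]
\end{lemma}
\begin{proof}
For $\zeta\in\mc Z$, let
\[
\chi_\zeta(v)=\exp\big(i\zeta^\T v+\tfrac12\zeta^\T\bR_\theta\zeta\big),\qquad
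Y_\zeta(y)=\exp\big(i\zeta^\T y+\tfrac12\zeta^\T(\Sigma_s+\bR_\theta)\zeta\big).
\]
Gaussian integration by parts and \eqref{eq:orth} give $\E[(z-Hs)e^{i\zeta^\T s}]=iH\bR_\theta\zeta\,e^{-\zeta^\T\Sigma_s\zeta/2}$. Since $Hy-z=Hv-(z-Hs)$, for every $\xi\in\real^n$ we obtain
\begin{equation}\label{eq:deriv}
\E[(Hy-z)^\T i\xi\,Y_\zeta(y)\mid v]
=(i\xi^\T Hv+\xi^\T H\bR_\theta\zeta)\,\chi_\zeta(v)
=\frac{\dd}{\dd\lambda}\chi_{\zeta+\lambda H^\T\xi}(v)\Big|_{\lambda=0}.
\end{equation}
Decompose $\zeta=\zeta^\perp+H^\T\xi$, where $\xi$ is linear in $\zeta$ and $H^\T\xi=F^\T D^\T\zeta$. Then
\[
\zeta^\T v^\perp=(\zeta^\perp)^\T v,\qquad
\zeta^\T\bR_\theta\zeta=(\zeta^\perp)^\T\bR_\theta\zeta^\perp+|D^\T\zeta|^2,
\]
and therefore $\bar\chi_\zeta=\chi_{\zeta^\perp}$, where the bar is the average defined above. Integrating \eqref{eq:deriv} along the segment from $\zeta^\perp$ to $\zeta$ yields $\chi_\zeta-\bar\chi_\zeta$. By Fubini's theorem,
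\[
g(y)=-\frac12\operatorname{Re}\int\!\!\int_0^1 i\xi\,e^{-\zeta^\T\bR_\theta\zeta/2}\,
Y_{\zeta^\perp+\lambda H^\T\xi}(y)\,\dd\lambda\,\mathfrak m(\dd\zeta)
\]
satisfies $\psi_g=\bar h-h$. All frequencies in this integral belong to $\mc Z$ and have norm $O(\omega)$, and $|\xi|=O(\omega)$. This gives the stated form of $g$ and the bound.
\end{proof}

\begin{lemma}\textbf{(A correction that favors the nominal law)}\label{lem:test}
For every integer $N\ge1$ there is a function $g$ of $(Hy,H\bR^{-1}y)$ with
\[
\|g\|_\infty\le e^{cN},\qquad \psi_g\le1,\qquad
\kappa-1-c/N\le-\E_{\mu_0}\psi_g\le\kappa .
\]
\end{lemma}
\begin{proof}
Let $k$ be the probability density on $\real^d$ proportional to $\prod_j(\sin u_j/u_j)^6$. It has finite fourth moments and a compactly supported Fourier transform. Set
\[
k_N(u)=N^{d/2}k(\sqrt N u),\qquad
q_N(u)=(2\pi)^{d/2}\prod_{j=1}^d\big(2-\cos(u_j/\sqrt N)\big)^N .
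\]
The bounds $\lambda^2/2-\lambda^4/6\le\log(2-\cos\lambda)\le\lambda^2/2$, valid for all real $\lambda$, give
\begin{equation}\label{eq:q}
1-\frac{|u|^4}{6N}\le q_N(u)\phi(u)\le1 .
\end{equation}
The matrix $U^\T\bR^{-1}D=(I+\theta\Lambda)(U^\T\bR_\theta U)^{-1/2}$ is invertible. Let $b=(U^\T\bR^{-1}D)^{-1}U^\T\bR^{-1}v$. Then $b=a+b^\perp$, with $b^\perp$ linear in $v^\perp$, and $\beta=Jb$ for a fixed matrix $J$. Take
\[
h(v)=k_N(b)\,q_N(a)\ge0 .
\]
Its frequencies belong to $\mc Z$ and have norm $O(\sqrt N)$, and $\|\mathfrak m\|=O(N^{d/2}3^{Nd})$. Lemma~\ref{lem:stein} gives $g$ with $\|g\|_\infty\le e^{cN}$ and $\psi_g=\bar h-h$. By \eqref{eq:q},
\[
0\le\bar h(v)=\int k_N(u+b^\perp)\,q_N(u)\phi(u)\,\dd u\le1 ,
\]
so $\psi_g\le1$. By \eqref{eq:density} and the independence of $a$ and $b^\perp$ under $\mu_\theta$,
\[
\E_{\mu_0}h=\kappa\,\E_{\mu_\theta}\int e^{-|Ju|^2/2}\,(q_N\phi)(u-b^\perp)\,k_N(u)\,\dd u .
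\]
The factor multiplying $k_N(u)$ lies between $1-|Ju|^2/2-|u-b^\perp|^4/(6N)$ and $1$. The density $k_N$ has second moment $O(1/N)$ and bounded fourth moment, and $b^\perp$ is Gaussian. Hence $\kappa-c/N\le\E_{\mu_0}h\le\kappa$. Together with $0\le\bar h\le1$, this proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\alpha=1-\theta/\gamma<1$. By \eqref{eq:metrics}, \eqref{eq:density}, and \eqref{eq:threshold},
\begin{equation}\label{eq:eps}
\mc P+\theta\mc S_\gamma=\alpha\mc P+(1-\alpha)\mc W_\gamma,
\qquad
\epsilon:=\alpha\kappa-1=(\kappa-1)\frac{\gamma-\gamma^*(\theta)}{\gamma}.
\end{equation}

\emph{Below the threshold:} Let $\mu$ be any zero-mean law such that $\mu-\alpha\mu_0$ is a nonnegative measure and the covariance of $\mu$ is at most $\bR_\theta$. Then $\nu=(\mu-\alpha\mu_0)/(1-\alpha)$ is a zero-mean probability law, with covariance at most $(\bR_\theta-\alpha\bR)/(1-\alpha)=\bR_\gamma$. Lemma~\ref{lem:dom} gives
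\begin{equation}\label{eq:mix}
\mc P(f)+\theta\mc S_\gamma(f)\ge\alpha\mc E_{\mu_0}(f)+(1-\alpha)\mc E_\nu(f)=\mc E_\mu(f).
\end{equation}
If $\gamma\le\gamma^*(\theta)$, then $\alpha\kappa\le1$, and \eqref{eq:density} shows that $\mu=\mu_\theta$ is such a law. Lemma~\ref{lem:spike} now proves (i).

\emph{Above the threshold:} Here $\epsilon>0$ and $0<\alpha<1$. Take $g$ and $c$ from Lemma~\ref{lem:test}, with $N=\lceil2c/\epsilon\rceil$. Let $M=e^{cN}$ and $p=-\E_{\mu_0}\psi_g$. Then $0<p\le\kappa$, and
\begin{equation}\label{eq:gap}
\frac p\theta-\frac{1+p}\gamma=\frac{\alpha(1+p)-1}{\theta}\ge\frac{\epsilon}{2\theta}.
\end{equation}
Let $\ell$ be the average of $p/\theta$ and $(1+p)/\gamma$. For $\eta>0$, define
\[
f(y)=(1-\tau)Hy+\eta\,g(y),\qquad \tau=\frac{\eta\ell}{2\sigma_\theta}.
\]
The implied constants below depend only on the system, $\theta$, and an upper bound on $\gamma$. Expanding the square gives, uniformly in $\mu\in\mc V_\gamma$,
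\[
\mc E_\mu(f)=\mc E_\mu\big((1-\tau)Hy\big)+\eta\,\E_\mu\psi_g+O(\eta^2M^2).
\]
The linear estimator $(1-\tau)Hy$ has sensitivity $(1-\tau)^2\sigma_\theta$. Its value of $\mc P+\theta\mc S_\gamma$ is its error under $\mu_\theta$, which equals $\delta_\theta+\theta\sigma_\theta+O(\tau^2)$ by orthogonality. Its nominal error is therefore $\delta_\theta+2\theta\sigma_\theta\tau+O(\tau^2)$. Using $\psi_g\le1$ and \eqref{eq:gap}, we get
\begin{align*}
\mc P(f)-\delta_\theta&=\eta(\theta\ell-p)+O(\eta^2M^2)\le-\frac{\eta\epsilon}4+O(\eta^2M^2),\\
\mc S_\gamma(f)-\sigma_\theta&\le\eta\Big(\frac{1+p}\gamma-\ell\Big)+O(\eta^2M^2)\le-\frac{\eta\epsilon}{4\theta}+O(\eta^2M^2).
\end{align*}
Choose $\eta=c'\epsilon/M^2$ with a sufficiently small constant $c'>0$. Then
\begin{equation}\label{eq:gain}
\mc P(f)<\delta_\theta,\qquad \mc S_\gamma(f)\le\sigma_\theta-\frac{c'\epsilon^2}{8\theta}\,e^{-2cN},
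\end{equation}
which proves (ii).
\end{proof}

The law $\nu$ used in part (i) differs from $\mu_0$ only along the rows of $H$. It describes a sensor whose nominal noise is altered by a short burst, shaped like the time-reversed impulse response of the filter. Only $d$ directions are involved, which leads to the following bounds.

\begin{corollary}\textbf{(Optimality of the whole linear curve)}\label{cor:whole}
Let $d$ be as in \eqref{eq:d}. Then
\begin{equation}\label{eq:bounds}
\frac{\theta}{1-(1+\theta/r_{\min})^{-d/2}}\le\gamma^*(\theta)\le\frac{\theta}{1-(1+\theta/r_{\max})^{-d/2}} .
\end{equation}
The equality $\mc S_\gamma^*(\delta_\theta)=\sigma_\theta$ holds for all $\theta>0$ if $\gamma\le2r_{\min}/d$, and only if $\gamma\le2r_{\max}/d$. For $R=rI$, it holds for all $\theta>0$ if and only if $\gamma\le2r/d$.
\end{corollary}
\begin{proof}
The eigenvalues of $\Lambda$ lie in $[1/r_{\max},1/r_{\min}]$, which gives \eqref{eq:bounds}. The function $1-(1+\theta/r)^{-d/2}$ is concave in $\theta$ and vanishes at $0$ with slope $d/(2r)$. Hence each bound in \eqref{eq:bounds} increases with $\theta$, from $2r_{\min}/d$ and $2r_{\max}/d$ respectively. Apply Theorem~\ref{thm:main}.
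\end{proof}

For $R=rI$, the threshold thus depends on $A$, $C$, and $Q$ only through the integer $d$. Next, we quantify what nonlinearity gains beyond the threshold.

\begin{theorem}\textbf{(Size of the nonlinear improvement)}\label{thm:size}
Fix the system and $\theta>0$, and write $\gamma^*=\gamma^*(\theta)$. There are positive constants $c_1,\dots,c_4$ such that
\begin{align}
e^{-c_1/(\gamma-\gamma^*)}\le\sigma_\theta-\mc S^*_\gamma(\delta_\theta)&\le e^{-c_2/(\gamma-\gamma^*)}
&&\text{for }\gamma^*<\gamma<\gamma^*+c_3,\label{eq:near}\\
\gamma^*\sigma_\theta/\gamma\le\mc S^*_\gamma(\delta_\theta)&\le c_4/\gamma
&&\text{for }\gamma\ge\gamma^*.\label{eq:far}
\end{align}
\end{theorem}
\begin{proof}
By \eqref{eq:eps}, $\epsilon$ is comparable to $\gamma-\gamma^*$ near the threshold. The lower bound in \eqref{eq:near} then follows from \eqref{eq:gain}, since $N=O(1/\epsilon)$. For the upper bound we construct a law $\mu$ to use in \eqref{eq:mix}. We need the following identity. If a vector $X$ and a scalar $Y$ are centered and jointly Gaussian, $e=\E[XY]$, and $\Delta$ is a constant vector, then
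\begin{equation}\label{eq:gauss}
\E\big[|X-\Delta|^2\exp(i\omega Y)\big]
=\big(\E|X|^2+|\Delta|^2-2i\omega\Delta^\T e-\omega^2|e|^2\big)\,\E\exp(i\omega Y).
\end{equation}
In the next three steps, expectations are taken under $\mu_\theta$.

\emph{A noise component that the record does not reveal:} The first entry of $\beta$ has the form $\beta_1=\xi^\T H\bR^{-1}v$ with $H^\T\xi\ne0$. With $\tilde z=z-Hy$,
\[
\E[\beta_1\,\xi^\T\tilde z]=-\xi^\T H\bR_\theta\bR^{-1}H^\T\xi<0 .
\]
Since $\tilde z$ is independent of $y$, the variable $\beta_1$ is not a function of $y$. Thus $\tilde\beta=\beta_1-\E[\beta_1\mid y]$ has variance $\varsigma^2>0$. The Gaussian pair $(\tilde z,\tilde\beta)$ is independent of $y$.

\emph{An oscillating law:} Let $\omega^2=1/(4\epsilon)$ and $\varrho=\exp(-\omega^2\varsigma^2/2)=\exp(-\varsigma^2/(8\epsilon))$. Define
\[
\dd\mu=Z^{-1}\big(1+2\epsilon\cos\omega\beta_1\big)\,\dd\mu_\theta,\qquad
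Z=1+2\epsilon\,\E\cos\omega\beta_1\in[1,1+2\epsilon\varrho].
\]
Take $\epsilon\le1/16$ small enough that $Z(1+\epsilon)\le1+2\epsilon$. For every real $\lambda$,
\[
2\epsilon(1-\cos\omega\lambda)\le\tfrac14\min\{\lambda^2,1\}\le1-\exp(-\lambda^2/2).
\]
Hence $1+2\epsilon\cos\omega\lambda\ge(1+2\epsilon)\exp(-\lambda^2/2)$, and
\[
\frac{\dd\mu}{\dd\mu_\theta}\ge(1+\epsilon)\exp(-|\beta|^2/2)=\alpha\,\frac{\dd\mu_0}{\dd\mu_\theta}.
\]
The law $\mu$ is symmetric, so it has zero mean. For finitely supported $\zeta$, \eqref{eq:gauss} with $X=\zeta^\T v$, $Y=\beta_1$, and $\Delta=0$ shows that the variance of $\zeta^\T v$ under $\mu$ is at most its variance under $\mu_\theta$. The covariance of $\mu$ is therefore at most $\bR_\theta$, and \eqref{eq:mix} applies.

\emph{Error under the oscillating law:} Let $V=\delta_\theta+\theta\sigma_\theta=\E|\tilde z|^2$, $\Delta=f(y)-Hy$, and $e=\E[\tilde z\tilde\beta]$. Apply \eqref{eq:gauss} to $(\tilde z,\tilde\beta)$ conditionally on $y$:
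\[
\E\big[(1+2\epsilon\cos\omega\beta_1)|z-f(y)|^2\mid y\big]
\ge V+|\Delta|^2-2\epsilon\varrho\big(V+2|\Delta|^2+2\omega^2|e|^2\big)
\ge V-\varrho(V+|e|^2).
\]
Taking expectations and dividing by $Z$ gives $\mc E_\mu(f)\ge V-O(\varrho)$, uniformly in $f$. By \eqref{eq:mix}, $\mc P(f)\le\delta_\theta$ implies $\mc S_\gamma(f)\ge\sigma_\theta-O(\varrho)$. This completes the proof of \eqref{eq:near}.

\emph{Large perturbations:} The quantity $\gamma\mc S_\gamma(f)=\mc W_\gamma(f)-\mc P(f)$ is nondecreasing in $\gamma$. Theorem~\ref{thm:main}(i), applied at $\gamma^*$, gives the lower bound in \eqref{eq:far}. By Theorem~\ref{thm:main}(ii), some estimator has nominal error below $\delta_\theta$. Truncating it at a large level gives a bounded estimator with the same property. The worst-case error of a bounded estimator is bounded uniformly in $\gamma$, which gives the upper bound.
\end{proof}

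By \eqref{eq:near}, the improvement vanishes faster than every power of $\gamma-\gamma^*$. The threshold would therefore be hard to locate by training nonlinear estimators numerically.

\begin{remark}\textbf{(Finite records and unstable dynamics)}\label{rem:finite}
The proofs use the dynamics only through the joint Gaussianity of $(z,s)$ and \eqref{eq:orth}. They apply unchanged to an arbitrary matrix $A$ when $x(0)\sim\mc N(0,\Sigma_0)$ and $z=x(T-1)$ is estimated from $y(0),\dots,y(T-1)$. In that case $H$ is the matrix of the time-varying Kalman filter for $R+\theta I$, assumed nonzero, and $S=HH^\T$, $\tilde S=H\bR^{-1}H^\T$, $d=\rank H\le n$. In particular, $\gamma^*(\theta)\ge2r_{\min}/n$ for every $T$.
\end{remark}

\begin{example}\textbf{(Thresholds for three systems)}
For a scalar system with $R=r$, we get $\gamma^*(\theta)=r+\theta+\sqrt{r(r+\theta)}$. The whole linear curve is optimal exactly when the noise variance can at most triple.

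In \cite[Example 1]{AKP}, $n=2$, $Q>0$, and $C$ is invertible, so $d=2$. The eigenvalues of $R$ are $0.65\pm\sqrt{0.0325}$, and \eqref{eq:bounds} gives $\theta+0.46<\gamma^*(\theta)<\theta+0.84$. For $\gamma\le0.46$, the curve plotted there is a limit for all estimators. For $\gamma=1$, every filter with $\theta\le0.16$ can be improved.

The vehicle in \cite[Section IV]{AKP} has nominal covariance $0.1I_2$ and non-nominal covariance $2.5I_2$, which corresponds to $\gamma=2.4$. In the setting of Remark~\ref{rem:finite} with $T\ge2$, the last Kalman gain has rank $2$. Thus $d\ge2$ and $\gamma^*(\theta)\le\theta+0.1$, so every filter with $\theta<2.3$ can be improved.
\end{example}

\section{Accuracy versus robustness trade-off in nonlinear perception-based control}\label{sec:ctrl}
We now close the loop. Let
\[
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t),\qquad t=0,\dots,T-1,
\]
where $A$ is arbitrary, $w$ is as before, $x(0)\sim\mc N(0,\Sigma_0)$, and $x(0)$, $w$, $v$ are independent. A controller is any family of Borel maps $u(t)=f_t(y(0),\dots,y(t))$. For $W_x\ge0$ and $W_u>0$, its cost under the noise law $\mu$ is
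\[
\mc J_\mu=\frac1T\,\E_\mu\sum_{t=0}^{T-1}\Big(x(t+1)^\T W_xx(t+1)+u(t)^\T W_uu(t)\Big).
\]
With $\mu_0$, $\mc V_\gamma$, and $\bR$ restricted to the horizon, the nominal cost is $\mc J=\mc J_{\mu_0}$ and the sensitivity is $\mc S_{\mc J}=(\sup_{\mu\in\mc V_\gamma}\mc J_\mu-\mc J)/\gamma$. We only consider controllers with $\mc J<\infty$. For a linear controller, $\mc J+\theta\mc S_{\mc J}$ is the cost under the covariance $R+\theta I$. The linear trade-off is therefore traced by the LQG controllers designed for $R+\theta I$, which we call $\mathrm{LQG}_\theta$.

We first reduce the problem to causal estimation. Let $X_T=W_x$ and
\[
\Psi_t=W_u+B^\T X_{t+1}B,\qquad L_t=\Psi_t^{-1}B^\T X_{t+1}A,\qquad
X_t=W_x+A^\T X_{t+1}A-L_t^\T\Psi_tL_t .
\]
Since $w(t)$ is independent of $(x(t),u(t))$, completion of squares gives
\[
T\mc J_\mu=c_0+\sum_t\E_\mu\big|\Psi_t^{1/2}(u(t)+L_tx(t))\big|^2,
\]
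where $c_0$ depends on neither $\mu$ nor the controller. Both sides are infinite unless all inputs are square integrable. Write $x=x^0+x^u$, where $x^0$ is the trajectory with zero input. The part $x^u(t)$ is a known function of past inputs. By induction on $t$, the measurements and the purified measurements $Cx^0(t)+v(t)$ determine each other causally (see also \cite[Section 3.1]{TIKK}). From now on, $y=s+v$ stacks the purified measurements. With
\[
z_t=\Psi_t^{1/2}L_tx^0(t),\qquad \hat z_t=-\Psi_t^{1/2}\big(u(t)+L_tx^u(t)\big),
\]
controllers correspond to causal estimators $\hat z$ of $z=(z_0,\dots,z_{T-1})$, and
\begin{equation}\label{eq:reduction}
T\mc J_\mu=c_0+\E_\mu|z-\hat z|^2 .
\end{equation}

The controller $\mathrm{LQG}_\theta$ corresponds to $\hat z=Hy$, where $H$ is block lower triangular. Its diagonal blocks are $\Psi_t^{1/2}L_tK_t$, with $K_t$ the time-varying Kalman gain for $R+\theta I$. Let
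\begin{equation}\label{eq:rank}
d=\rank H\ \ge\ \sum_{t=0}^{T-1}\rank(L_tK_t).
\end{equation}
For a linear controller the changes of variables above are linear and invertible, so $d$ is also the rank of the matrix that maps measurements to inputs. Let the columns of $U$ be an orthonormal basis of the range of $H^\T$, and set
\[
\kappa=\det\big(I+\theta U^\T\bR^{-1}U\big)^{1/2},\qquad
\underline\kappa=\det\big(I+\theta(U^\T\bR U)^{-1}\big)^{1/2}.
\]

\begin{theorem}\textbf{(Threshold in closed loop)}\label{thm:ctrl}
Let $\theta,\gamma>0$ and assume $d\ge1$.
\begin{enumerate}
\item If $(1-\theta/\gamma)\kappa\le1$, then $\mathrm{LQG}_\theta$ minimizes $\mc J+\theta\mc S_{\mc J}$ over all controllers.
\item If $(1-\theta/\gamma)\underline\kappa>1$, then some controller has strictly smaller nominal cost and strictly smaller sensitivity than $\mathrm{LQG}_\theta$.
\end{enumerate}
If $R=rI$, then $\kappa=\underline\kappa=(1+\theta/r)^{d/2}$. If $d=mT$, then $\kappa=\underline\kappa=\det(I+\theta R^{-1})^{T/2}$. In these two cases, $\mathrm{LQG}_\theta$ is Pareto optimal if and only if $\gamma\le\theta/(1-\kappa^{-1})$.
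\end{theorem}
\begin{proof}
By \eqref{eq:reduction}, it suffices to consider causal estimators of $z$. Let $H_t$ be the $t$-th block row of $H$, and let $\mc F_t$ be the space of stacked vectors that vanish after time $t$. The rows of $H_t$ lie in $\mc F_t$. In place of \eqref{eq:orth}, we have
\begin{equation}\label{eq:orthc}
\E[(z_t-H_ts)s^\T]\,\zeta=H_t\bR_\theta\zeta\qquad\text{for }\zeta\in\mc F_t .
\end{equation}
Define $\mu_\theta$, $F$, $D$, $a$, and $\psi_g$ as in Section~\ref{sec:est}.

\emph{Optimality:} The formula for $\dd\mu_0/\dd\mu_\theta$ in \eqref{eq:density} is unchanged. Since $H_tUU^\T=H_t$, \eqref{eq:orthc} shows that, under $\mu_\theta$, the error $z_t-H_ty$ is independent of the record up to time $t$. Hence $Hy$ minimizes $\mc E_{\mu_\theta}$ among causal estimators, and its error equals its value of $\mc P+\theta\mc S_\gamma$. Inequality \eqref{eq:mix} with $\mu=\mu_\theta$ proves (i).

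\emph{Causal corrections:} Let $\zeta$ lie in the range of $H^\T$, so that $\zeta^\perp=0$. Write $\zeta=\sum_tH_t^\T\xi_t$, with each $\xi_t$ linear in $\zeta$. In the proof of Lemma~\ref{lem:stein}, replace the segment from $0$ to $\zeta$ by the polygonal path
\[
\zeta_{t,\lambda}=\sum_{j<t}H_j^\T\xi_j+\lambda H_t^\T\xi_t\in\mc F_t,\qquad \lambda\in[0,1],\quad t=0,\dots,T-1 .
\]
By \eqref{eq:orthc}, the computation \eqref{eq:deriv} gives
\[
\E\big[(H_ty-z_t)^\T i\xi_t\,Y_{\zeta_{t,\lambda}}(y)\mid v\big]=\frac{\dd}{\dd\lambda}\chi_{\zeta_{t,\lambda}}(v).
\]
Integrating in $\lambda$ and summing over $t$ yields $\chi_\zeta-1=\chi_\zeta-\bar\chi_\zeta$. The function $Y_{\zeta_{t,\lambda}}$ depends only on the record up to time $t$. Using the $t$-th segment to define the $t$-th block of $g$, we conclude that Lemma~\ref{lem:stein} holds with a causal $g$ whenever the frequencies of $h$ lie in the range of $H^\T$.

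\emph{Improvement:} Apply this to $h=k_N(a)q_N(a)$. By \eqref{eq:q}, $0\le\bar h\le1$. Under $\mu_0$, the vector $a$ has covariance $F\bR F^\T<I$, with determinant $\underline\kappa^{-2}$. Its density is thus $\underline\kappa\,\phi(a)e^{-|Ja|^2/2}$, where now $J^\T J=(F\bR F^\T)^{-1}-I$. As in Lemma~\ref{lem:test}, $\underline\kappa-c/N\le\E_{\mu_0}h\le\underline\kappa$. The conclusions of that lemma therefore hold with a causal $g$ and with $\underline\kappa$ in place of $\kappa$. The estimator $(1-\tau)Hy+\eta g$ is causal, and $\E_{\mu_\theta}[(z-Hy)^\T Hy]=0$ block by block. The proof of Theorem~\ref{thm:main}(ii), with $\epsilon=\alpha\underline\kappa-1$, now gives (ii).

The formulas for the two special cases follow from $U^\T U=I$ and, when $d=mT$, from the fact that $U$ is an orthogonal matrix.
\end{proof}

Theorem~\ref{thm:ctrl} separates control from estimation. An estimate at one instant uses at most $n$ directions of the noise, whereas a controller may use a new direction at every step. Suppose that $L_tK_t\neq0$ for all $t$, that is, the controller reacts to each measurement as it arrives. Then $d\ge T$ by \eqref{eq:rank}, and $\underline\kappa\ge(1+\theta/r_{\max})^{T/2}$. For any $R>0$ and $0<\theta<\gamma$, the controller $\mathrm{LQG}_\theta$ can then be improved in both cost and sensitivity as soon as
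\[
T>\frac{2\log\big(\gamma/(\gamma-\theta)\big)}{\log(1+\theta/r_{\max})}.
\]
For a single output with $R=r$, if $L_tK_t\ne0$ for all $t$ and $\theta$, the whole linear curve is optimal if and only if $\gamma\le2r/T$.

\section{Conclusion and future work}\label{sec:concl}
For Gaussian states and wide-sense white sensor noise, we have determined when the linear trade-off between accuracy and robustness binds every estimator. It does so exactly up to the threshold \eqref{eq:threshold}, which stays bounded away from zero however long the measurement record is. Past the threshold, the benefit of nonlinearity is at first exponentially small, and eventually it reduces the sensitivity by a factor of order $\gamma$. In finite-horizon control with $R=rI$, the rank of the controller takes the place of $d$.

Three questions remain open: the exact value of $\mc S^*_\gamma$ above the threshold, the sharp constant in the exponent of \eqref{eq:near}, and the closed-loop threshold when $\underline\kappa\ne\kappa$.

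\end{document}
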